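\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\pagestyle{headings}
\title{Decoding Diffusion Maps with Random Orthants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A generative model built on a diffusion map needs a decoder that inverts the
map. Li, Lindenbaum, Cheng and Cloninger state that a sparsely connected ReLU
network with three hidden layers and $O(N)$ nodes does so with error
$O(N^{-1/2})$. Their argument rests on an atlas, a wavelet frame and greedy
approximation. We give an elementary proof of less than a page. The fundamental
theorem of calculus writes the decoder as a weighted average of indicators of
orthants, and the network is a sample mean of $N$ of them. It is smaller than
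the theorem requires, and its error constant is explicit and always finite.
Sampling also recovers the original form of the constant, a wavelet $\ell^1$
norm, whenever that norm is finite. We show that the norm is infinite for every
closed manifold of dimension at least four, so the new proof also closes a gap.
\keywords{manifold learning, diffusion maps, ReLU networks, approximation theory}
\end{abstract}

\section{Introduction}

Generative models draw a point in a latent space and pass it through a decoder.
In the variational diffusion autoencoder of Li, Lindenbaum, Cheng and Cloninger
\cite{LLCC}, the data lie on a $d$-dimensional manifold $\M\subset\R^m$, the
latent space is its image under a \textit{diffusion map} $\psi:\M\to\R^D$, and
the ideal decoder is $\X=\psi^{-1}$. How large must a network be to imitate it?

The answer in \cite[Thm 1]{LLCC} is that a sparsely connected ReLU network with
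hidden layers of widths
\begin{equation}\label{eq:budget}
4DC_{\M},\qquad 8dmN,\qquad 2mN
\end{equation}
and $m$ outputs attains $L^2$ error $\sqrt m\,C_\psi/\sqrt N$. Here $C_\M\ge1$
counts the patches in a cover of $\M$, and $C_\psi$ reflects the sparsity of
$\X$ in a ReLU wavelet frame on each patch.

The rate $N^{-1/2}$ suggests a sample mean, and there is one close at hand.
Every smooth compactly supported function is the cumulative distribution
function of a signed density, namely its mixed derivative. The corresponding
empirical distribution function is a sum of $N$ indicators of orthants. Once
their edges are slightly sloped, this sum is already a sparse ReLU network.

\textbf{Our contributions:} \textbf{1}) We prove the decoder bound by this
argument, using only calculus on manifolds and the variance of a mean
(Thm~\ref{thm:main}). \textbf{2}) We show that the constant can also be taken
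proportional to the wavelet $\ell^1$ norm (Thm~\ref{thm:wavelet}). \textbf{3})
We show that this norm can be infinite, contrary to a step in \cite{LLCC}
(Thm~\ref{thm:infinite}). The proof of Thm~\ref{thm:main} uses neither of the
other two results.

\section{Background}\label{sec:background}

\textbf{Diffusion maps} \cite{CL}. Let $\M\subset\R^m$ be a compact $C^\infty$
submanifold of dimension $d\ge1$, possibly with boundary. (Compactness is part
of condition (C1) in \cite{LLCC}.) The coordinates of $\psi:\M\to\R^D$ are
scaled eigenfunctions of the Neumann Laplace--Beltrami operator, or of a smooth
diffusion kernel. We use three properties.
\begin{enumerate}
\item[(H1)] $\psi$ is smooth, since such eigenfunctions are smooth.
\item[(H2)] Near each point, some $d$ coordinates of $\psi$ form a bi-Lipschitz
map. In particular, $|\psi(x)-\psi(x')|\ge c|x-x'|$ there for some $c>0$.
\item[(H3)] $\psi$ is injective.
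\end{enumerate}
Property (H2) is the hypothesis on $D$ in \cite[Thm 1]{LLCC}, motivated by
\cite{JMS}. Property (H3) is presupposed there, as it is what makes the decoder
$\X(\psi(x))=x$ a function on $Z=\psi(\M)$. Errors are measured in
$L^2(\mu;\R^m)$, where $\mu$ is a finite Borel measure on $Z$, such as its
volume.

\textbf{ReLU networks.} Write $\sigma(t)=\max(t,0)$. A hidden node applies
$\sigma$ to an affine function of the preceding layer, and an output node is
affine. Unused nodes can always be added, so widths are upper bounds.

\textbf{Wavelet sparsity} is needed only for Thms~\ref{thm:wavelet}
and~\ref{thm:infinite}. Fix any finite open cover $\{U_i\}$ of $\M$ and
coordinate projections $P_i:\R^D\to\R^d$ such that $P_i\psi$ is bi-Lipschitz on
$U_i$. Put $\Omega_i=P_i\psi(U_i)$ and let
$g_i=(g_{i,1},\dots,g_{i,m}):\Omega_i\to U_i$ be the inverse map. Thus
$\X=g_i\circ P_i$ on $\psi(U_i)$. With $\{w_{s,b}\}$ the ReLU wavelets of
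\cite{SCC}, recalled in Appendix~\ref{app:frame}, define
\[
\Lambda_\psi=\max_{i,l}\ \inf\Big\{\sum_{s,b}|c_{s,b}|\ :\
g_{i,l}=\sum_{s,b}c_{s,b}w_{s,b}\ \text{ in }L^2(\Omega_i)\Big\}\in(0,\infty].
\]

\section{Motivation and related work}

The proof in \cite{LLCC} adapts the construction of Shaham, Cloninger and
Coifman \cite{SCC}. That construction localizes to patches, obtains a frame
from harmonic analysis on spaces of homogeneous type \cite{DH}, and applies the
convergence theorem for the orthogonal greedy algorithm \cite{BCDD}. To use it,
\cite{LLCC} infers that the wavelet coefficients are summable because $\X$ is
Lipschitz. The estimate given there bounds each coefficient but does not account
for the number of coefficients at each scale. Other constructions on manifolds
\cite{CJLZ,SH}, including decoders \cite{LHLL}, also work chart by chart.

The shortest other route we know is to extend $\X$ smoothly off $Z$ and apply a
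ReLU version \cite{Breiman,KB} of Barron's theorem \cite{Barron}. Written out,
this needs Fourier inversion, decay of the Fourier transform, an integral
formula for $e^{it}$ in terms of ReLUs, and sampling from a density built from
these. We keep the extension and the sampling. All the Fourier analysis is
replaced by the fundamental theorem of calculus, and the samples are uniform.
Rates faster than $N^{-1/2}$ are known for smooth functions \cite{KB,SX}, by
longer arguments.

The individual ingredients are classical. Sampling an integral representation
is Maurey's method \cite{Pisier}, used for networks in \cite{Barron}, where
steps are also replaced by steep continuous functions. The orthant
representation belongs to the theory of Hardy--Krause variation \cite{AD} and
underlies the estimators in \cite{BvdL,FGS}, which are the closest relatives of
our network. Forming a box with two layers of nodes is an old device
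\cite{Lippmann}. The projection to dimension $2d+1$ is Whitney's
\cite{Whitney}, and a linear projection takes the place of charts in
\cite{SYZ}. What we add is their combination into a direct proof of the decoder
bound.

\section{Method}\label{sec:method}

Let $k=\min(D,2d+1)$. We choose an affine map $A:\R^D\to\R^k$ and a smooth
function $F:(0,1)^k\to\R^m$ with compact support such that
\begin{equation}\label{eq:extension}
Az\in(0,1)^k\quad\text{and}\quad F(Az)=\X(z)\qquad(z\in Z).
\end{equation}
They are constructed in the first step of the proof and do not depend on $N$.
Put $h=\partial_1\cdots\partial_kF$. For points $y_1,\dots,y_N\in[0,1]^k$, the
network is
\begin{equation}\label{eq:net}
f_N(z)=\frac1N\sum_{n=1}^N h(y_n)\,
\sigma\Big(1-kN\sum_{j=1}^k\sigma\big(y_{n,j}-(Az)_j\big)\Big),\qquad z\in Z.
\end{equation}
The first layer computes the $k$ entries of $Az$, which are positive and so
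pass through $\sigma$ unchanged. The second layer computes the $kN$ inner ReLUs,
each from one input. The third computes the $N$ outer ReLUs, each from $k$
inputs. Including the $m$ outputs, there are at most $kD+(2k+m)N$ connections.

\section{Theory}

The results of this section are proved in Appendix~\ref{app:proofs}. The first
is the decoder bound.

\begin{thm}\label{thm:main}
Assume (H1)--(H3) and let $k=\min(D,2d+1)$. For every $N\ge1$ there is a
sparsely connected ReLU network $f_N$ of the form \eqref{eq:net}, with hidden
widths $k$, $kN$, $N$ and $m$ outputs, such that
\begin{equation}\label{eq:bound}
\|\X-f_N\|_{L^2(\mu)}\le\frac{\sqrt m\,C_\psi}{\sqrt N},
\end{equation}
where $C_\psi=\sqrt{2\mu(Z)}\,\max_{l\le m}
\|\partial_1\cdots\partial_kF_l\|_{L^2([0,1]^k)}<\infty$.
\end{thm}

Since $k\le D$ and $k\le 3d$, these widths are within \eqref{eq:budget}
whatever the value of $C_\M$. They are bounded in terms of $d$ and $N$ alone.

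The constant in \cite{LLCC} is described through wavelet sparsity. Nothing is
lost by working with a mixed derivative, because sampling gives the wavelet
form as well. To state it, fix a grid of half-open cubes in $[0,1)^k$ so fine
that, for each cube $Q$, the set $\{z\in Z:Az\in Q\}$ lies in a single
$\psi(U_i)$. Such a grid exists by the Lebesgue number lemma. Let $q$ be the
number of cubes that meet $AZ$.

\begin{thm}\label{thm:wavelet}
Assume (H1)--(H3), that $\Lambda_\psi<\infty$, and that for some $B>0$ we have
$\mu(\psi(g_i(E)))\le B|E|$ for all $i$ and all Borel $E\subset\Omega_i$. Then
for every $N\ge1$, a ReLU network with hidden widths $2D$, $8dmN$, $mN$
satisfies \eqref{eq:bound} with
\[
C_\psi=4q\sqrt B\,\|\varphi\|_{L^2}\,\Lambda_\psi ,
\]
where $\varphi$ is the scaling function of the frame. Its second-layer nodes
have one input each, and its third-layer nodes have at most $8d$.
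\end{thm}

The condition on $\mu$ holds for the volume of $Z$ and for the image of the
volume of $\M$, because $\psi\circ g_i$ and $g_i$ are Lipschitz. The condition
on $\Lambda_\psi$ is a real restriction.

\begin{thm}\label{thm:infinite}
Assume (H1)--(H3). If $d\ge4$ and $\M$ has no boundary, then
$\Lambda_\psi=\infty$ for every choice of patches.
\end{thm}

So the wavelet argument gives no finite bound even for the round sphere $S^4$
with its first five nonconstant eigenfunctions. Thm~\ref{thm:main} shows that
the rate and the widths claimed in \cite{LLCC} are nevertheless valid in every
dimension.

\section{Discussion}

The bi-Lipschitz hypothesis has one job in the proof of Thm~\ref{thm:main}: it
makes $\psi$ an immersion, so that the decoder inherits the smoothness of the
eigenfunctions. The geometry then enters the error through a single mixed
derivative. As in \cite{LLCC}, no bound on $C_\psi$ in terms of curvature alone
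is claimed, and the weights may grow with $N$. It would be useful to bound
$C_\psi$ explicitly for particular kernels and classes of manifolds.

\begin{thebibliography}{99}

\bibitem{AD} Aistleitner, C., Dick, J.: Functions of bounded variation, signed
measures, and a general Koksma--Hlawka inequality. Acta Arith. \textbf{167}
(2015)

\bibitem{Barron} Barron, A.R.: Universal approximation bounds for
superpositions of a sigmoidal function. IEEE Trans. Inf. Theory \textbf{39}
(1993)

\bibitem{BCDD} Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A.: Approximation
and learning by greedy algorithms. Ann. Statist. \textbf{36} (2008)

\bibitem{BvdL} Benkeser, D., van der Laan, M.: The highly adaptive lasso
estimator. In: IEEE Int. Conf. on Data Science and Advanced Analytics (2016)

\bibitem{Breiman} Breiman, L.: Hinging hyperplanes for regression,
classification, and function approximation. IEEE Trans. Inf. Theory \textbf{39}
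(1993)

\bibitem{CJLZ} Chen, M., Jiang, H., Liao, W., Zhao, T.: Nonparametric
regression on low-dimensional manifolds using deep ReLU networks: function
approximation and statistical recovery. arXiv:1908.01842

\bibitem{CL} Coifman, R.R., Lafon, S.: Diffusion maps. Appl. Comput. Harmon.
Anal. \textbf{21} (2006)

\bibitem{DH} Deng, D., Han, Y.: Harmonic Analysis on Spaces of Homogeneous
Type. Springer (2009)

\bibitem{FGS} Fang, B., Guntuboyina, A., Sen, B.: Multivariate extensions of
isotonic regression and total variation denoising via entire monotonicity and
Hardy--Krause variation. arXiv:1903.01395

\bibitem{JMS} Jones, P.W., Maggioni, M., Schul, R.: Manifold parametrizations
by eigenfunctions of the Laplacian and heat kernels. Proc. Natl. Acad. Sci. USA
\textbf{105} (2008)

\bibitem{KB} Klusowski, J.M., Barron, A.R.: Approximation by combinations of
ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls.
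arXiv:1607.07819

\bibitem{LLCC} Li, H., Lindenbaum, O., Cheng, X., Cloninger, A.: Variational
diffusion autoencoders with random walk sampling. In: ECCV (2020).
arXiv:1905.12724

\bibitem{Lippmann} Lippmann, R.P.: An introduction to computing with neural
nets. IEEE ASSP Magazine \textbf{4} (1987)

\bibitem{LHLL} Liu, H., Havrilla, A., Lai, R., Liao, W.: Deep nonparametric
estimation of intrinsic data structures by chart autoencoders: generalization
error and robustness. arXiv:2303.09863

\bibitem{Pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de
B.~Maurey. S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique (1980--81)

\bibitem{SH} Schmidt-Hieber, J.: Deep ReLU network approximation of functions
on a manifold. arXiv:1908.00695

\bibitem{SCC} Shaham, U., Cloninger, A., Coifman, R.R.: Provable approximation
properties for deep neural networks. Appl. Comput. Harmon. Anal. \textbf{44}
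(2018). arXiv:1509.07385

\bibitem{SYZ} Shen, Z., Yang, H., Zhang, S.: Deep network approximation
characterized by number of neurons. arXiv:1906.05497

\bibitem{SX} Siegel, J.W., Xu, J.: High-order approximation rates for shallow
neural networks with cosine and ReLU$^k$ activation functions. arXiv:2012.07205

\bibitem{Whitney} Whitney, H.: Differentiable manifolds. Ann. of Math.
\textbf{37} (1936)

\end{thebibliography}

\appendix
\section{Appendix}

\subsection[The wavelets]{The wavelets in \cite{SCC}}\label{app:frame}

We need only their definition, and only for Thms~\ref{thm:wavelet}
and~\ref{thm:infinite}. The scaling function $\varphi$ is the multiple of
$\sigma\big(\sum_{j=1}^d t(v_j)-2(d-1)\big)$ with integral one, where
$t(r)=2-\min\{2,\sigma(|r|-1)\}$ is a trapezoid. Equivalently, for some $c_d>0$,
\begin{equation}\label{eq:phi}
\varphi(v)=c_d\,\sigma\Big(1-\frac12\sum_{j=1}^d
\big[\sigma(v_j-1)+\sigma(-v_j-1)\big]\Big).
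\end{equation}
Put $\varphi_{s,b}(v)=2^{s/2}\varphi(2^{s/d}(v-b))$, which has the same $L^2$
norm as $\varphi$. The wavelets are
\begin{equation}\label{eq:w}
w_{s,b}=\varphi_{s,b}-2^{-1/2}\varphi_{s-1,b},
\qquad s\in\mathbb Z,\quad b\in2^{-s/d}\mathbb Z^d.
\end{equation}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[of Thm~\ref{thm:main}]
\textit{Step 1: extend.} Differentiating the lower bound in (H2) along curves
shows that $d\psi$ is injective, so $\psi$ is an injective immersion. Suppose
$e:\M\to\R^r$ is an injective immersion with $r>2d+1$. The vectors
$t(e(x)-e(x'))$ and $de_x(v)$ depend smoothly on at most $2d+1$ real parameters,
so they form a null set. Projecting along any other vector gives an injective
immersion into $\R^{r-1}$. Do this $D-k$ times, then shrink and translate. The
result is an affine map $A$ such that $e=A\circ\psi$ is an injective immersion
into $(0,1)^k$. By compactness, $e$ is a homeomorphism onto its image.

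By the inverse function theorem, near each point of $e(\M)$ the map $e^{-1}$ is
a smooth function of $d$ of the $k$ coordinates. (At a boundary point, first
continue the chart and $e$ smoothly across the boundary.) Hence $e^{-1}$ extends
smoothly to a ball in $(0,1)^k$ about that point. Gluing finitely many of these
extensions with a partition of unity gives a compactly supported smooth $F$
satisfying \eqref{eq:extension}.

\smallskip
\textit{Step 2: integrate.} Let $h=\partial_1\cdots\partial_kF$ and write
$\|h\|$ for its norm in $L^2([0,1]^k;\R^m)$. Fix $u\in(0,1)^k$ and let $y$ be
uniform on $[0,1]^k$. The fundamental theorem of calculus, applied once in each
variable, gives
\[
F(u)=\mathbb E\big[h(y)\,\ind\{y\le u\}\big],
\]
where $y\le u$ means that $y_j\le u_j$ for all $j$. The function
\[
\beta(y,u)=\sigma\Big(1-kN\sum_{j=1}^k\sigma(y_j-u_j)\Big)\in[0,1]
\]
equals $1$ if $y\le u$, and equals $0$ if $y_j\ge u_j+1/(kN)$ for some $j$. It
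therefore differs from $\ind\{y\le u\}$ only on $k$ slabs of width $1/(kN)$, an
event of probability at most $1/N$. By the Cauchy--Schwarz inequality,
\[
\big|F(u)-\mathbb E[h(y)\beta(y,u)]\big|^2\le\|h\|^2/N.
\]

\smallskip
\textit{Step 3: sample.} Let $y_1,\dots,y_N$ be independent copies of $y$. The
mean of the vectors $h(y_n)\beta(y_n,u)$ has total variance at most $\|h\|^2/N$,
since $0\le\beta\le1$. For $u=Az$ this mean is $f_N(z)$, and $F(u)=\X(z)$.
Adding the squared bias and the variance gives
\[
\mathbb E\,|\X(z)-f_N(z)|^2\le 2\|h\|^2/N\qquad(z\in Z).
\]
Integrating over $Z$, we get
$\mathbb E\,\|\X-f_N\|_{L^2(\mu)}^2\le2\mu(Z)\|h\|^2/N\le mC_\psi^2/N$. Some
choice of $y_1,\dots,y_N$ does at least as well as the average. The nodes were
counted after \eqref{eq:net}. \qed
\end{proof}

\begin{proof}[of Thm~\ref{thm:wavelet}]
Fix a coordinate $\X_l$. To each of the $q$ cubes $Q$, assign a patch
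$\psi(U_i)$ containing $\{z\in Z:Az\in Q\}$. Take a nearly optimal wavelet
expansion of $g_{i,l}$ and split each wavelet by \eqref{eq:w}. Summing over the
cubes, and using $1+2^{-1/2}<2$, we obtain
\[
\X_l=\sum_p c_p\chi_p\ \text{ in }L^2(\mu),\qquad
S:=\sum_p|c_p|\le2q\Lambda_\psi .
\]
Here each $\chi_p(z)$ has the form $\ind_Q(Az)\,\varphi_{s,b}(P_iz)$, and so has
norm at most $K=\sqrt B\,\|\varphi\|_{L^2}$. If $S=0$, use the zero function.
Otherwise draw $N$ independent indices with probabilities $|c_p|/S$. The average
of the corresponding functions $S\operatorname{sign}(c_p)\chi_p$ has mean $\X_l$
and expected squared error at most $S^2K^2/N$. Fix a draw with error at most
$SK/\sqrt N$.

By \eqref{eq:phi}, each chosen $\chi_p$ is a multiple of
$\ind_Q(u)\,\sigma(1-\rho(z))$, where $u=Az$ and $\rho$ is a sum of $2d$ ReLUs,
each depending on one coordinate of $z$. For $Q=\prod_j[a_j,a_j')$, this product
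is the bounded pointwise limit, as $\lambda\to\infty$, of
\[
\sigma\Big(1-\rho(z)-\sum_{j=1}^k
\big[\sigma(\lambda(a_j-u_j))+\sigma(1+\lambda(u_j-a_j'))\big]\Big).
\]
Indeed, the sum over $j$ is eventually $0$ if $u\in Q$, and eventually at least
$1$ otherwise. By dominated convergence, making this replacement with $\lambda$
large leaves an error of at most $2SK/\sqrt N\le C_\psi/\sqrt N$.

Each replacement uses $2d+2k\le8d$ second-layer nodes and one third-layer node.
A shared first layer of $k+D\le2D$ nodes supplies $Az$ and a translate of $z$
with positive entries. Treating the $m$ coordinates in parallel and summing
their squared errors gives the claim. \qed
\end{proof}

\begin{proof}[of Thm~\ref{thm:infinite}]
By the inverse function theorem, each bounded set $\Omega_i$ is open and $g_i$
is smooth. The function $\varphi$ is continuous, compactly supported, and affine
on each cell of a finite arrangement of hyperplanes. Its second distributional
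derivatives are therefore measures on those hyperplanes, with densities bounded
by the jumps of its gradient. For $\varphi_{s,b}$, the jumps are
$O(2^{s/2+s/d})$, and within $\Omega_i$ they occur on a set of area
$O(\min\{1,2^{-s(d-1)/d}\})$. The second derivatives of $\varphi_{s,b}$ thus have
total variation on $\Omega_i$ at most
\[
O(1)\quad(s\le0),\qquad O(2^{s(2/d-1/2)})\quad(s>0),
\]
uniformly in $b$. For $d\ge4$ this is bounded in $s$, and the same holds for
$w_{s,b}$.

Suppose $\Lambda_\psi<\infty$. Differentiate a summable expansion of $g_{i,l}$
twice in the sense of distributions. The resulting series converges in total
variation to a measure carried by countably many hyperplanes. It also represents
a continuous function, so it vanishes. Every $g_i$ is therefore locally affine,
as well as injective. Hence every point of $\M$ is the midpoint of a
nondegenerate segment in $\M$. This is impossible at a point of $\M$ farthest
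from the origin. \qed
\end{proof}

\end{document}
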